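# Optimal Distributed Algorithms for Convolutional Neural Networks, Down to Minimal Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li, Xu, Sukumaran-Rajam, Rountev and Sadayappan gave 2D, 2.5D and 3D distributed algorithms for a convolutional neural network (CNN) layer. Those algorithms reserve part of each local memory for storing the tensors, and they were optimized among tiled schedules. We show that the reservation is unnecessary, and we prove a matching lower bound for all load-balanced schedules.

This determines the communication cost of direct convolution, with its leading constant, for large layers on many processors. The result covers all strides and every memory size down to $1+\varepsilon$ times the space that the tensors occupy. For tensors of equal size at minimal memory, the new algorithm communicates less by a factor of $\sqrt3$. For matrix multiplication, it improves on Cannon's algorithm and SUMMA by the same factor in the same memory.

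## CCS CONCEPTS

• **Theory of computation** → **Parallel algorithms**; **Distributed algorithms**.

## KEYWORDS

convolution; communication lower bounds; memory–communication trade-off

## 1 INTRODUCTION

The memory of a distributed machine must both store the operands and hold the tiles whose reuse saves communication. In the 2D [2, 3], 2.5D [4] and 3D [5] algorithms for matrix multiplication, more room for tiles means less communication. Li et al. [1] extended these algorithms to the CNN computation

$$Out[b,k,w,h] \mathrel{+}= In[b,c,\sigma_w w+r,\sigma_h h+s]\cdot Ker[k,c,r,s],$$

where each index $i$ takes $N_i$ values and $\sigma_w,\sigma_h$ are the strides. They first subtract the space needed for storage and then optimize the tiles in what remains. The known CNN lower bounds [6, 7] are a constant factor or more below the resulting cost, both when memory is scarce and when it is plentiful.

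We close both gaps. The first is closed by a better algorithm. Each processor stores a tile of just one tensor, and it executes only iterations that reuse this tile. Different processors keep different tensors stationary at the same time, so the stored data double as the working tiles. The second gap is closed by a better lower bound. We derive an entropy inequality for each integer number of time segments and then interpolate between consecutive integers.

The argument has two steps: (1) a lower bound for arbitrary schedules with a global memory (Sec. 2.1), and (2) its transfer to partitioned memory, together with a data distribution and a communication schedule that attain it (Sec. 2.2).

## 2 BACKGROUND

There are $P$ processors, each with $M$ words of memory. The capacity $M$ covers all data: stored tensors, tiles and buffers. A word holds an input element (of *In* or *Ker*) or a partial sum for an element of *Out*.

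Each iteration is executed once, by a processor that holds its two inputs and a partial sum for its output. Inputs can be copied or deleted. Partial sums can be created as zero, moved, and added together. An algorithm starts with one copy of each input and ends with one copy of each output, in layouts of its choice.

The *cost* of a processor is the number of input words it receives plus the number of partial sums it sends. This corresponds to the broadcast and reduction volume of [1], and it charges each transferred word exactly once. The cost of an algorithm is the largest cost of a processor. As in [1], we count words and ignore latency.

Let $N=N_bN_wN_h$. Let $D=|In|+|Ker|+|Out|$, counting only elements that are accessed, and let $\Delta=D/P$. An algorithm that keeps its inputs needs $M\ge\Delta$.

Following [6], we group the stencil taps $(r,s)$ by their *phase* $(r\bmod\sigma_w,\ s\bmod\sigma_h)$. If the phase of an iteration contains $\rho$ taps, we give the iteration *weight* $\rho^{-1/2}$. A nonempty phase is an array of taps whose sides are $N_r/\sigma_w$ and $N_s/\sigma_h$, rounded up or down. Hence any two weights differ by a factor of at most 2. The average weight per processor is

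$$V=\frac{\kappa\,NN_kN_c}{P},\qquad \kappa=\sum_{\text{phases}}\sqrt{\rho}\ \le\ \sqrt{N_rN_s\sigma_w\sigma_h}.$$

The inequality is Cauchy–Schwarz. Equality holds exactly in the *divisible case* $\sigma_w\mid N_r$, $\sigma_h\mid N_s$, which includes unit strides. Define

$$\Phi(U,M)=\inf_{0<m\le M}\Big(m+\frac{2U}{\sqrt m}\Big)=\begin{cases}3U^{2/3},&U\le M^{3/2},\\[2pt] M+2U/\sqrt M,&U\ge M^{3/2}.\end{cases}\tag{1}$$

By Eqs. 10–11 of [1] and the AM–GM inequality, the cost given there is at least

$$\Phi\Big(V_0,\ M-\frac{|In|+|Ker|}{P}\Big),\qquad V_0=\frac{\sqrt{N_rN_s\sigma_w\sigma_h}\,NN_kN_c}{P}.\tag{2}$$

Keeping a different tensor stationary changes which two sizes are subtracted.

In the divisible case, the small-filter lower bounds of Chen et al. [7] read $2V/\sqrt M-2M$ and $(V^2/\rho)^{1/3}-O(\Delta)$. The first vanishes at $M=V^{2/3}$. The main term of the second is a factor $3\rho^{1/3}$ below the cost of the 3D algorithm.

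For matrix multiplication, the segment method [8, 9] gives the sharp constants at the two extremes: 2 for small memory [10] and 3 for unlimited memory [11]. Both expressions in Eq. 1 also appear in the analysis of COSMA [12]. There the memory budget is spent on the output tile and the buffers, so the distributed inputs need further space. Its parallel lower bound concerns a restricted class of parallelizations (see [11, Sec. 2.3]).

We show that the optimal cost is $\Phi(V,M)$, with nothing subtracted from $M$.

**Theorem 1.**

**(a)** *For all parameters, an algorithm in which no processor executes more than $\Gamma$ times the average number of iterations has cost at least*

$$\Phi(V,M)-2\Gamma^{1/3}\Delta .$$

**(b)** *For every $\varepsilon>0$ and all strides there is a $\Lambda$ with the following property. If*

$$N_w\ge\Lambda N_r,\qquad N_h\ge\Lambda N_s,\qquad \Lambda N_rN_s\le\Delta\le V^{2/3}/\Lambda,\tag{3}$$

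*then for every $M\ge(1+\varepsilon)\Delta$ there is an algorithm with $\Gamma\le2(1+\varepsilon)$ and cost at most $(1+\varepsilon)\Phi(V,M)$. The same bound holds for the number of words that any processor sends, and for the number it receives. In the divisible case, $\Gamma\le1+\varepsilon$ and the inputs are kept.*

Condition (3) asks that the images and the data per processor be large relative to the stencil, and that $P\ge\Lambda^3D^3/(\kappa NN_kN_c)^2$. For $n\times n$ matrices, the conditions on $\Delta$ say that $P$ and $n^2/P$ are large. No divisibility is required of $P$ or the loop bounds. Under (3) we have $\Phi(V,M)\ge3\Lambda\Delta$, so the two parts match to leading order.

### 2.1 Parallel CNN: Global Memory, Arbitrary Schedules

We first study a single processor that exchanges data with a global memory. A *residency* is a maximal time interval during which the processor holds a word for a given tensor element. We count it only if the processor uses that element in an iteration during the interval.

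The question is the following: *how many residencies are needed to execute iterations of total weight $U$ in memory $M$?* We begin with a CNN version of the entropy form of the Loomis–Whitney inequality. Here $H$ denotes Shannon entropy.

**Lemma 2.** *Let $X$ be a random iteration, and let $X_1,X_2,X_3$ be the elements of In, Ker and Out that it accesses. Then*

$$2H(X)\le H(X_1)+H(X_2)+H(X_3)+\mathbb E\log\rho(X).$$

*Proof.* Write $\pi=(b,w,h)$ and $\tau=(r,s)$. The pair $(X_2,\pi)$ determines $X$, so $H(X)\le H(X_2)+H(\pi)$. The element $X_1$ determines the phase of $\tau$, and $(X_1,\tau)$ determines $\pi$ and $c$. Therefore

$$H(X)=H(X_1)+H(\tau\mid X_1)+H(k\mid X_1,\tau)\le H(X_1)+\mathbb E\log\rho(X)+H(k\mid\pi).$$

Add the two inequalities and use $H(\pi)+H(k\mid\pi)=H(X_3)$. ∎

The next proof treats the index of a time segment as a random variable, as Dinh et al. [13] do for sparse matrix multiplication. The additional step is the passage to a fractional number of segments.

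**Lemma 3.** *A processor with memory $M$ that executes distinct iterations of total weight $U$ has $Q\ge\Phi(U,M)$ residencies.*

*Proof.* Assume $U>0$. Lay the iterations along $[0,U)$ in execution order, each on a half-open interval whose length is its weight. Choose $\xi$ uniformly in $[0,U)$. Let $X$ be the iteration at $\xi$, and let $Y_1,Y_2,Y_3$ be the residencies it uses. An iteration has probability $\rho^{-1/2}/U$, so

$$2H(X)=2\log U+\mathbb E\log\rho(X).\tag{4}$$

For an integer $j\ge1$, cut $[0,U)$ into $j$ equal segments, and let $J$ be the segment containing $\xi$. Let $n_j(e)\in\{1,\dots,j\}$ be the number of segments in which residency $e$ is used. Then $e$ is alive at no fewer than $n_j(e)-1$ cut points, where "alive" refers to the iteration containing the cut point. At most $M$ residencies are alive during any iteration. Hence

$$\sum_e n_j(e)\le Q+(j-1)M.\tag{5}$$

Apply Lemma 2 conditionally on $J$. On the left, $H(X\mid J)\ge H(X)-\log j$. On the right, $Y_i$ determines $X_i$, so

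$$H(X_i\mid J)\le H(Y_i\mid J)=H(Y_i)+H(J\mid Y_i)-\log j\le H(Y_i)+\mathbb E\log n_j(Y_i)-\log j .$$

Together with Eq. 4, this gives

$$\log(jU^2)\le\sum_{i=1}^3\big(H(Y_i)+\mathbb E\log n_j(Y_i)\big).\tag{6}$$

Now let $L\ge1$ be real. Put $j=\lfloor L\rfloor$ and $\beta=L-j$. Choose $\theta\in[0,1)$ with $L=j^{1-\theta}(j+1)^\theta$, and define

$$f(e)=n_j(e)^{1-\theta}\,n_{j+1}(e)^\theta .$$

Let $F_i$ be the sum of $f$ over the residencies of tensor $i$. Combine Eq. 6 for $j$ and $j+1$ with coefficients $1-\theta$ and $\theta$. By Jensen's inequality,

$$\log(LU^2)\le\sum_{i=1}^3\big(H(Y_i)+\mathbb E\log f(Y_i)\big)\le\log(F_1F_2F_3).\tag{7}$$

The concave function $u^\theta$ and the line $1+\beta(u-1)$ agree at $u=1$ and $u=1+1/j$. So the function is at most the line for positive $u$ outside $(1,1+1/j)$. The ratio $n_{j+1}(e)/n_j(e)$ lies outside this interval, because both terms are integers and $n_j(e)\le j$. Consequently

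$$f(e)\le(1-\beta)\,n_j(e)+\beta\, n_{j+1}(e).$$

Eq. 5 now gives $F_1+F_2+F_3\le Q+(L-1)M$. By Eq. 7 and AM–GM,

$$Q+(L-1)M\ge3(LU^2)^{1/3}\qquad\text{for every real }L\ge1 .$$

If $U\le M^{3/2}$, take $L=1$ to get $Q\ge3U^{2/3}$. Otherwise take $L=U/M^{3/2}$. The right side is then $3LM$, so $Q\ge M+2U/\sqrt M$. ∎

When the tensors start and end in a global memory, each input residency requires a load and each output residency requires a store. Some processor has weight at least $V$. Thus **every schedule in the global-memory model costs at least $\Phi(V,M)$**, with no error term. In the divisible case, the two branches of this bound are the 2.5D and 3D costs in Tables 1–2 of [1], which were derived there for tiled schedules.

### 2.2 Distributed CNN: Partitioned Memory, Storage Included

**Lower Bound:** Let processor $p$ have weight $U_p$. Let $D_p$ be the number of inputs it holds at the start plus the number of outputs it holds at the end, so that $\sum_pD_p=D$.

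An input residency begins either with a receive or at the start. An output residency contains a product that must reach the final result, so it either includes a send or ends with the final copy. By Lemma 3,

$$cost_p+D_p\ge\Phi(U_p),\tag{8}$$

where we omit the argument $M$. The function $\Phi$ is increasing and concave, with $\Phi(0)=0$ and

$$\Phi'(U)=\frac{2}{\sqrt{\min(M,U^{2/3})}}\ \ge\ \frac{2\Phi(U)}{3U}.\tag{9}$$

Suppose that $U_p\le\gamma V$ for all $p$. By Eq. 9, the slope of $\Phi$ on $(0,\gamma V]$ is at least

$$\lambda=\tfrac23\,\gamma^{-1/3}\,\Phi(V)/V.$$

If the algorithm costs less than $\Phi(V)$, write its cost as $\Phi(V')$ with $V'<V$. Eq. 8 gives $\lambda(U_p-V')\le D_p$ for every $p$. Averaging gives $V-V'\le\Delta/\lambda$. By concavity,

$$\Phi(V')\ge\frac{V'}{V}\Phi(V)\ge\Phi(V)-\tfrac32\gamma^{1/3}\Delta .$$

Weights differ by a factor of at most 2, so we may take $\gamma=2\Gamma$. Since $\frac32\cdot2^{1/3}<2$, this proves Theorem 1(a). ∎

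There is also a bound on the total volume. Concavity and Eq. 9 give $\Phi(U_p)\ge U_p\Phi(\gamma V)/(\gamma V)\ge\gamma^{-1/3}U_p\Phi(V)/V$. Summing Eq. 8 yields

$$\frac{\text{total words transferred}}{P}\ \ge\ \gamma^{-1/3}\,\Phi(V,M)-\Delta.\tag{10}$$

The algorithm below has $\gamma\le1+\varepsilon$. Among algorithms with balanced weights, it is therefore also optimal to leading order in words sent, words received and total volume.

**An Example:** The main idea is easiest to see for $n\times n$ matrix multiplication, which is the case of a $1\times1$ stencil. Let $P=3q^2$, where $3\mid q$ and $q\mid n$, and put $t=n/q$. Cut all three matrices into $t\times t$ tiles, and give each processor one tile of one matrix.

Split each index range into thirds, producing 27 cells $(i,j,l)$. Assign a cell to the holders of *Out*, *In* or *Ker* according to whether $i+j+l$ is 0, 1 or 2 modulo 3. Each processor then combines its own tile with $n/3$ values of the remaining index. For each value it handles two vectors of length $t$, receiving the inputs and sending away any partial sums. This gives

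$$\text{memory}=\frac{3n^2}{P}+O(t),\qquad \text{cost}=\frac{2tn}{3}=\frac{2n^2}{\sqrt{3P}} .$$

Cannon's algorithm and SUMMA use the same memory and have leading cost $2n^2/\sqrt P$. Eq. 10 with $\gamma=1$ shows that the example is asymptotically optimal among evenly balanced algorithms as $n\to\infty$, for each such fixed $P$.

We now prove Theorem 1(b). The general construction must handle unequal tensors, halos, strides, and memory sizes that are not multiples of $\Delta$. It uses the three stationary variants of SUMMA (see [14]), the cyclic skew of Cannon [2], and greedy list scheduling [15].

**Parameters for Tiles:** Assume $\varepsilon\le1$. We choose $\eta$ small in terms of $\varepsilon$ and the strides, with $1/\eta$ an integer, and then choose $\Lambda$ large. Constants in $O$, $\Omega$ and $\Theta$ depend only on the strides. Constants in $O_\eta$ may also depend on $\eta$. Set

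$$m=\min(M,V^{2/3}),\qquad t=\frac{\sqrt m}{1+\eta},\qquad Z=\frac{V}{t^2}.$$

Then $m\ge(1+\varepsilon)\Delta$, $Z\ge t$ and $\Phi(V,M)=m+2V/\sqrt m$.

Write $r=\sigma_wr'+r''$ and $s=\sigma_hs'+s''$, where $(r'',s'')$ is the phase. Treat $(c,r'',s'')$ as an input channel, and group the phases whose tap arrays have the same shape. The layer becomes a sum of at most four unit-stride convolutions, which we call *classes*. They share *Out* and have disjoint inputs $In_\phi$ and $Ker_\phi$. Class $\phi$ has $\rho_\phi=\Theta(N_rN_s)$ taps and $\Theta(N_c)$ input channels. In the divisible case there is only one class.

Cut each output image into a grid of *patches*, with widths in $[3N_r/\eta,\,6N_r/\eta]$ and heights in $[3N_s/\eta,\,6N_s/\eta]$. In each channel, a patch reads at most $1+\eta$ times as many pixels as it contains. Each input pixel is read by at most four patches.

Each class has three axes, whose *atoms* are the patches, the output channels and the input channels. Give a pixel length $\rho_\phi^{-1/2}$ and a channel length $\rho_\phi^{1/2}$. The length of a set is the sum of the lengths of its members. A *box* is a product of three sets of atoms, taken with all taps of the class.

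A box with sides $x,y,z$ on these axes has weight $xyz$. Its three faces access

$$xy\ \text{ words of } Out,\qquad yz\ \text{ words of } Ker_\phi,\qquad\text{between } xz \text{ and }(1+\eta)xz\ \text{ words of } In_\phi .$$

Condition (3) has two consequences.

- Every atom has length $O_\eta(\sqrt{N_rN_s})=O_\eta(t/\sqrt\Lambda)$, which is at most $\eta t$.
- A whole class has weight $U_\phi=\Theta(PV)$, and its largest face has area $\Theta(D)$. Its shortest side therefore has length $\Theta(V/\Delta)=\Omega(\Lambda t)$.

Any set of atoms of length $x\ge t/\eta$ can be cut into pieces with lengths in $[(1-3\eta)t,\ t]$. To do so, cut it into $\lceil x/((1-\eta)t)\rceil$ equal pieces and move each cut to the nearest atom boundary. Cutting both sides of a face in this way divides it into *tiles*. A face of area $F$ has at most

$$\frac{F}{(1-3\eta)^2t^2}\tag{11}$$

tiles. A tile, including its halo, occupies at most $(1+\eta)t^2=m/(1+\eta)$ words. This leaves at least $\eta m/2$ words free.

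**Collective Communication:** Every tensor element has a *home*, the processor that keeps its master copy. For *Out*, the master copy is a running total that starts at zero.

To *sweep* a box, we choose one face to be stationary and place each of its tiles on a different processor. There is one step for each atom of the remaining axis. In this step, each processor executes the box formed by its tile and that atom. If the atom has length $\ell$, the processor needs two streamed slices of at most $(1+\eta)t\ell$ words each. The slices and one word in transit occupy $O_\eta(m/\sqrt\Lambda)\le\eta m/8$ words.

A streamed input word travels from its home along a chain through all processors that need it in that step. A streamed partial sum travels along a chain through all its contributors, each adding its own value, and is then added at the home. An element is streamed in at most four steps of a sweep.

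A position in a chain adds at most one to a processor's cost, to its sends and to its receives. We use *traffic* for the largest of these three counts.

For scheduling, we use a logical clock on which a step of length $\ell$ lasts time $\ell$. Steps are carried out in order of their starting times. Concurrent sweeps do not conflict, because inputs are read-only and updates to *Out* commute.

A processor that sweeps for total time $T$ executes weight at most $t^2T$ and handles at most $2(1+\eta)tT$ streamed words. We will construct schedules of length $(1+O(\eta))Z$. For these, every processor satisfies

$$\text{weight}\le(1+O(\eta))V,\qquad\text{streamed words}\le(1+O(\eta))\frac{2V}{\sqrt m}.\tag{12}$$

It then remains to count the traffic for moving stationary tiles and for serving as a home. There are two cases.

**Case 1: $m\ge4\Delta/\eta$.** Storage is negligible here, and we apply the scheme of [1] to each class. Spread the homes evenly. They take at most $\lceil\Delta\rceil\le\eta m/4+1$ words per processor, which fit beside a tile and the buffers.

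Cut the input-channel axis of each class into slabs of length at most $(1+9\eta)Z$, all but the last having length at least $(1+8\eta)Z$. Sweep all slabs at once on disjoint processors, with *Out* stationary. By Eq. 11, the number of processors needed is at most

$$\frac{1}{(1-3\eta)^2t^2}\Big(\frac{PV}{(1+8\eta)Z}+4D\Big)\le P\,\frac{(1+8\eta)^{-1}+\eta(1+\eta)^2}{(1-3\eta)^2}\le P .$$

The last inequality holds because the fraction is $1-\eta+O(\eta^2)$.

Finally, one chain per output element adds the stationary values into the home. This adds at most $m$ to each contributor's traffic. Every element occurs in one chain overall, so serving as a home adds at most $\lceil\Delta\rceil\le\eta m$. With Eq. 12, the traffic is at most $(1+O(\eta))\Phi(V,M)$.

**Case 2: $m<4\Delta/\eta$.** By (3), $m\le4V^{2/3}/(\eta\Lambda)$. For large $\Lambda$, any traffic of size $O_\eta(m)$ is therefore at most $\eta\,\Phi(V,M)$.

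*Initial data distribution.* Let $a=\eta^{-3}$. Cut each axis into $a$ parts whose lengths are within a factor $1\pm\eta$ of their mean. Use the same cuts of the patch and output-channel axes for all classes. Each part has length $\Omega(\Lambda t/a)\ge t/\eta$.

This divides each class into $a^3$ *cells* $(i,j,l)$, and each of its faces into $a^2$ *blocks*. For each residue $u$, the cells with $i+j+l\equiv u\pmod a$ form a *diagonal*. The $a$ diagonals partition the class. Every block of the class is a face of exactly one cell in each diagonal.

There are at most nine tensors: *Out* and the $In_\phi$ and $Ker_\phi$. Cut every block of every tensor into tiles, and give each tile its own processor, called its *host*. The hosts of one tensor form a *group*. The tiling of *Out* depends on the class. We make its group large enough for each of these tilings, and start with the tiling for the first class. By Eq. 11, the number of hosts is at most

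$$\frac{D}{(1-3\eta)^2t^2}\le\frac{1+O(\eta)}{1+\varepsilon}\,P\le P .$$

The other processors are *spares*. The home of an element is the host of a tile that contains it, so homes take no additional space. An input element lies in at most four tiles, and the halo copies are made at the start with traffic $O(m)$.

*Teams.* A diagonal of class $\phi$ is executed by a team of one of two kinds.

The first kind is the group of *Out*, $In_\phi$ or $Ker_\phi$, provided that it is *large*, meaning that it has at least $\eta P$ processors. The group sweeps all $a^2$ cells at once, with its own tiles stationary. Let $F$ be the area of its face and $d$ the length of the remaining axis, so that $Fd=U_\phi$. The sweeps take time at most $(1+\eta)d/a$. By Eq. 11,

$$(\text{team size})\times(\text{duration})\le(1+O(\eta))\frac{U_\phi}{a\,t^2}.\tag{13}$$

Since the group is large, the duration is $O(Z/(\eta a))=O(\eta^2Z)$.

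The second kind is a *crew* of spares, which keeps the largest face of the class stationary. Let $F$ be the area of that face, so that $d=U_\phi/F=O(V/\Delta)$. Let $g\le(1+O(\eta))F/(a^2t^2)$ be the largest number of tiles in one of its blocks. The crew has $\eta a^2g=O(\eta P)$ members, and it sweeps $\eta a^2$ cells in each of $1/\eta$ rounds. Its members fetch stationary input tiles from the homes before a sweep, or add stationary output tiles to the homes afterwards.

A crew takes time at most $(1+\eta)d/(\eta a)$, so Eq. 13 holds again. In Case 2 we have $V/\Delta=O(Z/\eta)$, so this duration is $O(\eta Z)$.

*Schedule.* Diagonals are claimed greedily, by the following rules.

1. An idle large group of $In_\phi$ or $Ker_\phi$ claims an unclaimed diagonal of class $\phi$, if there is one.
2. If the group of *Out* is large and idle, it claims an unclaimed diagonal of the lowest-numbered class that has one. It changes its tiling first if necessary.
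3. Whenever enough spares are idle to form a crew for an unclaimed diagonal, they claim it.
4. If a class finishes while another is unfinished, the hosts of its inputs delete their tiles and become spares.

Rule 4 never applies in the divisible case.

The tiling of *Out* changes at most three times. A change takes place between steps, and the homes move with the words. It can be done in place, as follows. Send a misplaced word to its new host. If that host now has more than $t^2$ words of *Out*, one of them is misplaced, and that word is sent next. Otherwise continue with any misplaced word. Each word moves at most once, and each host needs one extra word.

*Length of the schedule.* Let $T$ be a time at which some diagonal is still unclaimed. At any earlier time, a processor that is not in a working team is one of the following.

- A member of a group that is not large. There are fewer than $9\eta P$ of these.
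- An idle spare. By Rule 3, there are $O(\eta P)$ of these.
- An input host whose class is fully claimed but unfinished. A processor spends $O(\eta Z)$ time in this state, after which Rule 4 applies.

Working teams therefore use at least $(1-O(\eta))PT-O(\eta PZ)$ units of processor time before $T$. Summing Eq. 13 over all diagonals shows that they use at most $(1+O(\eta))PZ$ in total. Hence $T\le(1+O(\eta))Z$. Every claimed diagonal finishes within a further $O(\eta Z)$, so the schedule has length $(1+O(\eta))Z$ and Eq. 12 applies.

*Remaining traffic.* There are at most $4a^3$ sweeps. A processor is home to at most $m$ elements at a time. Each sweep thus adds $O(m)$ to its traffic for serving as a home or for moving a stationary tile. The halo copies and the changes of tiling add another $O(m)$. The total is $O_\eta(m)\le\eta\,\Phi(V,M)$. Each processor holds at most one tile and its buffers at any time, so the memory bound holds.

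**Cost Analysis:** In both cases, every processor has traffic at most $(1+O(\eta))\Phi(V,M)$ and weight at most $(1+O(\eta))V$. For small $\eta$, both factors are at most $1+\varepsilon$. Weights differ by a factor of at most 2, and they are equal in the divisible case. This gives the stated bounds on $\Gamma$ and proves Theorem 1(b). ∎

Table 1 summarizes the result.

| Condition | Cost in [1] (Eq. 2) | Optimal cost |
|---|---|---|
| $(1+\varepsilon)\Delta\le M=O(\Delta)$ | $\dfrac{2V_0}{\sqrt{M-(\lvert In\rvert+\lvert Ker\rvert)/P}}$ | $\dfrac{2V}{\sqrt M}$ |
| $\Delta\ll M\le V^{2/3}$ | $M+2V_0/\sqrt M$ | $M+2V/\sqrt M$ |
| $M\ge V^{2/3}$ | at least $3V_0^{2/3}$ | $3V^{2/3}$ |

Table 1: Leading-order costs under condition (3).

In the first row, the advance is the algorithm. In the divisible case, its gain over [1] approaches $\sqrt{D/|Out|}$ as $M$ approaches $\Delta$. Even if the scheme of [1] keeps the largest tensor stationary, the gain is $\sqrt3$ for three equal tensors. It is $\sqrt2$ when *In* and *Out* are equal in size and *Ker* is small.

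In the other two rows, the main advance is the lower bound. The upper bound also improves whenever a stride does not divide the stencil. For a $3\times3$ stencil with stride 2, for example, $V/V_0=(3+2\sqrt2)/6$.

## 3 CONCLUSION

For large layers on many processors, the communication cost of load-balanced direct convolution is $(1+o(1))\Phi(V,M)$, where $M$ is the entire local memory. Storing the tensors causes no loss, because the stored tiles of all three tensors can be stationary at once.

The lower bound holds for all parameters, but we have not determined the leading constant outside condition (3). In particular, when $\Delta$ is comparable to $V^{2/3}$ or larger, the term $\Delta$ in Theorem 1(a) is no longer negligible. The bounds do not cover Winograd, FFT or Strassen-type algorithms, which perform different multiplications.
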